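# THE DIMENSION-FREE SAMPLE COST OF ARBITRARY HETEROGENEITY IN NONCONVEX FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent algorithms for nonconvex federated learning (FL) achieve linear speedup with no bound on data heterogeneity, provided that clients can keep drawing fresh samples. We determine what is possible when each of $N$ clients holds a fixed number $n$ of samples. We assume sample-wise smoothness, a bounded initial gap, and a positive bound on within-client variance. Communication, computation, and sample reuse are unlimited. For every fixed $n\ge2$, the dimension-free minimax number of clients needed to reach expected population gradient norm $\epsilon$ is
$$\widetilde\Theta\big(\epsilon^{-4-2/(2^{n-1}-1)}\big).$$
For $n=1$, it lies between $\exp(\Omega(\epsilon^{-c}))$, for a universal $c>0$, and $\exp(\mathcal O(\epsilon^{-2}))$. Identically distributed clients need only $\mathcal O(\epsilon^{-3})$ samples in total. Thus, with few samples per client, arbitrary heterogeneity rules out linear speedup for every algorithm. For $n\ge2$, a problem-parameter-free method attains the optimal exponent. Our hard instances have dimension exponential in a power of $N$.

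## 1 INTRODUCTION

A central goal of FL is to make many dissimilar clients as useful as one large dataset. Control variates and momentum have brought this goal closer (Karimireddy et al., 2020; Cheng et al., 2024). The PAdaMFed methods of Yan et al. (2025) need neither a heterogeneity bound nor knowledge of problem parameters. Under sample-wise smoothness, their reported sample complexity is $\mathcal O(\epsilon^{-3})$, the same as for identically distributed data.

These analyses give a client new samples whenever it participates. PAdaMFed also spends a separate batch from every client on initialization. In cross-device learning, however, clients are numerous and each holds little data. A client's samples can run out, and under arbitrary heterogeneity no other client can replace them.

The natural remedy is to reuse samples. At any fixed model, the pooled empirical gradient has variance at most $\sigma^2/(Nn)$, however different the clients are. This suggests that heterogeneity should have no statistical cost once communication and computation are free. We show that the cost is real, and we determine its exponent for every fixed $n$.

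### 1.1 MAIN CONTRIBUTIONS

All statements concern dimension-free guarantees under Assumptions 1–3 below, with fixed positive $L,\sigma,\Delta$.

1) We identify the minimax gradient norm for every fixed $n$, up to logarithmic factors, as $N^{-\alpha_n}$, where
$$\alpha_n:=\frac{2^{n-1}-1}{2^{n+1}-2},\qquad (\alpha_1,\alpha_2,\alpha_3,\alpha_4,\dots)=\Big(0,\frac16,\frac3{14},\frac7{30},\dots\Big).$$
These exponents increase to $1/4$. Identically distributed clients attain $1/3$.

2) We prove the lower bound for arbitrary estimators that know the loss function and see all raw data. With one sample per client, no polynomial number of clients suffices.

3) We attain the exponent for $n\ge2$ with a problem-parameter-free algorithm. A client's participation probability decreases doubly exponentially in the number of samples it has spent.

## 2 PROBLEM SETUP

Client $i\in\{1,\dots,N\}$ holds samples $\xi_{i,1},\dots,\xi_{i,n}$ from a distribution $\mathcal D_i$. All samples are independent. The objective on $\mathbb R^d$ is
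$$f(\theta):=\frac1N\sum_{i=1}^Nf_i(\theta),\qquad f_i(\theta):=\mathbb E_{\xi\sim\mathcal D_i}F(\theta;\xi).$$
We use the assumptions of the variance-reduced setting of Yan et al. (2025).

**Assumption 1** (Sample-Wise Smoothness). *For every $\xi$, the gradient $\nabla F(\cdot;\xi)$ is $L$-Lipschitz.*

**Assumption 2** (Stochastic Gradient). *For all $i$ and $\theta$, a sample $\xi\sim\mathcal D_i$ satisfies $\mathbb E\nabla F(\theta;\xi)=\nabla f_i(\theta)$ and $\mathbb E\|\nabla F(\theta;\xi)-\nabla f_i(\theta)\|^2\le\sigma^2$.*

**Assumption 3** (Initial Gap). *$f(0)-\inf f\le\Delta$.*

No assumption bounds the differences between clients. The dimension-free minimax risk is
$$\mathcal R_n(N):=\sup_{d,F}\ \inf_{\hat\theta}\ \sup_{\mathcal D_1,\dots,\mathcal D_N}\mathbb E\|\nabla f(\hat\theta)\|,$$
where the suprema are subject to Assumptions 1–3. The estimator $\hat\theta$ is any randomized measurable function of the $Nn$ samples and their client labels. It may depend on $F,L,\sigma,\Delta$.

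## 3 ALGORITHM DEVELOPMENT

Algorithm 1 combines normalized steps with the recursive gradient estimator of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). The new ingredient is the participation rule.

---
**Algorithm 1** Normalized descent with rationed participation ($n\ge2$)

1. Set $T=\lfloor N^{2\alpha_n}\rfloor$ and $v=T^2/N\le1$. Set $p_j=v^{2^j}/(2T)$ for $0\le j\le n-2$, and $p_{n-1}=0$.
2. Set $\theta^0=0$, $g^0=\frac1N\sum_i\nabla F(0;\xi_{i,1})$, and counters $j_i=0$.
3. For $t=0,\dots,T-1$:
   - Set $\theta^{t+1}=\theta^t-\gamma g^t/\|g^t\|$, with $0/0=0$.
   - Each client $i$ joins $\mathcal S_t$ independently with probability $p_{j_i}$.
   - Set $\displaystyle g^{t+1}=g^t+\frac1N\sum_{i\in\mathcal S_t}\frac{\nabla F(\theta^{t+1};\xi_{i,j_i+2})-\nabla F(\theta^t;\xi_{i,j_i+2})}{p_{j_i}}$.
   - Increase $j_i$ by one for each $i\in\mathcal S_t$.
4. Return a uniformly random element of $\theta^0,\dots,\theta^{T-1}$.
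---

Exhausted clients bias the estimator, so their number must stay small. Clients that have already participated form a small part of the average, and their contribution can be estimated with low relative accuracy. The rule uses this slack to protect their remaining samples.

## 4 THEORETICAL RESULTS AND COMPARISONS WITH PRIOR WORK

### 4.1 THEORETICAL RESULTS

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $n\ge2$. Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|\le\frac{\Delta}{\gamma T}+7L\gamma+\frac{2\sigma}{\sqrt N}.$$
*The problem-parameter-free choice $\gamma=T^{-1/2}$ gives $\mathcal O((\Delta+L)N^{-\alpha_n}+\sigma N^{-1/2})$. Optimizing $\gamma$ gives*
$$\mathcal R_n(N)\le8\sqrt{L\Delta}\,N^{-\alpha_n}+2\sigma N^{-1/2}.$$

**Theorem 2.** *For $N\ge2$, we have $\mathcal R_1(N)\le\sqrt{8L\Delta/\log_2N}+\sigma N^{-1/4}$.*

Our main result is the lower bound.

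**Theorem 3.** *There are universal constants $c,C>0$ such that, for all $N\ge2$, $n\ge1$, and $L,\sigma,\Delta>0$,*
$$\mathcal R_n(N)\ge\frac{c\sqrt{L\Delta}\;N^{-\alpha_n}}{\big(n+\log(N+L\Delta/\sigma^2)\big)^{C}}.$$
*For fixed $n,L,\sigma,\Delta$, the hard instances have dimension $\exp(N^{\mathcal O(1)})$.*

**Remark 1.** Fix $L,\sigma,\Delta>0$ and $n\ge2$. Since $1/\alpha_n=4+2/(2^{n-1}-1)$, accuracy $\epsilon$ takes $\widetilde\Theta(\epsilon^{-4-2/(2^{n-1}-1)})$ clients. For $n=1$, it takes at least $\exp(\Omega(\epsilon^{-1/C}))$ and at most $\exp(\mathcal O(\epsilon^{-2}))$ clients.

**Remark 2.** We always have $\alpha_n<1/4$. Hence Theorem 3 excludes the linear-speedup rate $(Nn)^{-1/3}$ throughout the range $n\le N^{c'}$, for a universal $c'>0$ and large $N$.

**Remark 3.** If $\sigma=0$, the samples determine $\nabla f$ and the risk is zero. The obstruction is therefore purely statistical. Yet the lower bound depends only logarithmically on $\sigma$, so it persists for polynomially small noise.

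### 4.2 PROOF SKETCH

We build a loss whose approximate stationary points encode a transcript of $n+1$ estimation tasks. In each task, the learner reports a sign vector correlated with a hidden mean. It also reports the inner products of this vector with the hidden client parameters.

A fresh sample reproduces these inner products almost exactly. A training sample that influenced the sign vector does not. We arrange that a sample contains no information about continuations of a transcript with which it disagrees. Using a sample therefore destroys its value for later tasks.

The first mean is an average of very large client vectors, so estimating it costs every client one sample. Each later task is assigned to $k$ clients that have lost a sample in every earlier task. These clients are split into $m$ groups, and almost every group loses another sample. The transcript identifies who lost it, and those clients receive the next task.

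Such a task needs sample-wise smoothness about $u=N\sqrt m/k$. The number of targeted clients thus follows $k\mapsto(ku/N)^2$. Starting from $k=N$, it stays at least one for $n$ steps when $u=N^{2\alpha_n}$. Completing the transcript would then cost some client $n+1$ samples. Rescaling the smoothness gives the gradient bound $u^{-1/2}=N^{-\alpha_n}$.

The main technical task is to make *every* approximate stationary point, including saddles, encode a complete transcript. We give each transcript its own coordinate. Positive mass on an incomplete transcript exerts a force on its continuations, which receive a higher reward. Lemma 1 shows that this force cannot be balanced.

Appendix B proves Theorems 1 and 2. Appendix C proves Theorem 3.

### 4.3 COMPARISONS WITH PRIOR WORK

Table 1: Dimension-free number of clients for accuracy $\epsilon$, with $n,L,\sigma,\Delta$ fixed.

| Client distributions | Samples per client | Clients | Source |
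|---|---|---|---|
| Identical | $n\ge1$ | $\mathcal O(\epsilon^{-3})$ | Fang et al. (2018) |
| Arbitrary | $1$ | $\exp(\epsilon^{-\Theta(1)})$ | This paper |
| Arbitrary | $2$ | $\widetilde\Theta(\epsilon^{-6})$ | This paper |
| Arbitrary | $3$ | $\widetilde\Theta(\epsilon^{-14/3})$ | This paper |
| Arbitrary | $n\ge2$ | $\widetilde\Theta(\epsilon^{-4-2/(2^{n-1}-1)})$ | This paper |

**Comparisons with FL upper bounds.** Yan et al. (2025) allow unlimited fresh samples. Their proofs also treat terms involving the inverse participation rate as lower order in the number of rounds. Theorem 3 shows that no algorithm extends their variance-reduced rate to many clients with few samples each. The case $n=1$ also explains why a separate initialization sample matters.

**Comparisons with lower bounds.** The bounds of Carmon et al. (2020) and Arjevani et al. (2023) concern local oracle access. Peng et al. (2026) prove that $\Omega(N+\sqrt N L\Delta/\epsilon^2)$ queries are needed for individually smooth finite sums. Chen et al. (2026) allow sample reuse but charge for each evaluation. These bounds do not apply to an estimator that sees entire sample functions. Our model is the heterogeneous version of the global oracle of Foster et al. (2019), who obtained $\widetilde\Theta(\sigma^2/\epsilon^2)$ for identically distributed convex losses.

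## 5 CONCLUSIONS

With few samples per client, arbitrary heterogeneity changes the dimension-free statistical complexity of nonconvex learning. We determined its exponent for every fixed local sample size. We have not determined the power of $\log N$ for $n=1$, or the sharp dependence on $n$ when it grows polynomially with $N$. We also do not know whether polynomial dimension suffices for the lower bound.

## A RELATED WORKS

**Fingerprinting.** The fact that accurate estimates correlate with their samples underlies privacy lower bounds (Bun et al., 2014; Dwork et al., 2015). Lemma 5 uses a score-function form of this idea, in the spirit of Cai et al. (2023). Repeatedly identifying and disabling samples comes from adaptive data analysis (Hardt & Ullman, 2014; Steinke & Ullman, 2015), whose Bayesian version was studied by Elder (2016). Here the whole interaction must be written into one smooth loss that the learner can inspect.

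**Few samples per source.** Garg et al. (2023) found a separation between one and two samples per source in distribution testing. Exponents that involve $2^n$ through a squaring recursion also occur in batched bandits (Perchet et al., 2016).

**Hard landscapes.** Smooth radial truncation is standard (Carmon et al., 2020). Lemma 2 borrows the idea of selection and recombination from genetic algorithms.

## B THEORETICAL ANALYSIS OF THE UPPER BOUNDS

### B.1 PROOF OF THEOREM 1

A client whose counter has reached $l$ participates again with conditional probability at most $Tp_l$. At every time, therefore,
$$\Pr(j_i\ge j)\le\prod_{l<j}Tp_l=2^{-j}v^{2^j-1}.$$
Split $g^t-\nabla f(\theta^t)$ into the initial error, a martingale, and the omitted increments of exhausted clients. The initial error has expected norm at most $\sigma/\sqrt N$.

Each gradient difference has norm at most $L\gamma$ and uses a fresh sample. Clients act independently given the past. Hence each martingale increment has second moment at most
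$$\frac{L^2\gamma^2}{N}\sum_{j=0}^{n-2}\frac{2^{-j}v^{2^j-1}}{p_j}\le\frac{4TL^2\gamma^2}{Nv}=\frac{4L^2\gamma^2}{T}.$$
The omitted increments have total expected norm at most
$$TL\gamma\,v^{2^{n-1}-1}=L\gamma\,\frac{T^{2^n-1}}{N^{2^{n-1}-1}}\le L\gamma.$$
Thus $\mathbb E\|g^t-\nabla f(\theta^t)\|\le\sigma/\sqrt N+3L\gamma$.

Smoothness and the triangle inequality give the usual bound for a normalized step (Cutkosky & Mehta, 2020):
$$f(\theta^{t+1})\le f(\theta^t)-\gamma\|\nabla f(\theta^t)\|+2\gamma\|g^t-\nabla f(\theta^t)\|+L\gamma^2/2.$$
Summing over $t$ proves the first claim. The others follow from $T\ge N^{2\alpha_n}/2$. ∎

### B.2 PROOF OF THEOREM 2

Let $\theta^t$ and $\bar\theta^t$ be gradient descent from $0$ with stepsize $1/L$, on the empirical average and on $f$, respectively. The points $\bar\theta^t$ are deterministic, so
$$\mathbb E\|\theta^{t+1}-\bar\theta^{t+1}\|\le2\,\mathbb E\|\theta^t-\bar\theta^t\|+\frac{\sigma}{L\sqrt N}.$$
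Also $\sum_t\|\nabla f(\bar\theta^t)\|^2\le2L\Delta$. A uniformly random iterate among $\theta^0,\dots,\theta^{T-1}$ therefore has expected population gradient norm at most $\sqrt{2L\Delta/T}+2^{T-1}\sigma/\sqrt N$. Take $T=1+\lfloor\frac14\log_2N\rfloor$. ∎

## C THEORETICAL ANALYSIS OF THE LOWER BOUND

**Notation.** On $\mathbb R^D$, put
$$(x,y)=\frac1D\sum_jx_jy_j,\qquad |x|=(x,x)^{1/2},\qquad |x|_1=\frac1D\sum_j|x_j|.$$
For $w\in\{\pm1\}^D$, let $\operatorname{err}(w,s)=|s|_1-(w,s)$. This is nonnegative and 2-Lipschitz in $s$.

We write $y=y_+-y_-$ for the entrywise positive and negative parts. The *mass* of $y$ on a set of coordinates is the sum of $y_{w,+}^2$ over that set. Gradients are taken in the stated inner product. Second-derivative bounds mean local Lipschitz bounds on the gradient. Constants in $\mathcal O(\cdot)$ are universal.

Fix a smooth, concave, nondecreasing $\chi$ with $\chi(t)=t$ for $t\le2$ and $\chi(t)=3$ for $t\ge4$. On any Euclidean space, let
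$$\rho_R(y)=R\,\chi(\|y\|/R)\,y/\|y\|,\qquad\rho_R(0)=0.$$
This map is 1-Lipschitz, equals the identity for $\|y\|\le2R$, and takes values of norm at most $3R$. The $j$th derivative of $\rho_1$ is $\mathcal O((1+\|y\|)^{-j})$ for $j=1,2$.

The construction rests on two deterministic lemmas.

**Lemma 1.** *Let $H$ be diagonal, $\lambda>0$, and $y=Hy_+/\lambda+q$.*

*(a) We have $\|y_-\|\le\|q\|$ and $\|(H-\lambda)y_+\|\le\lambda\|q\|$. Moreover, $q_w\le0$ whenever $H_w\ge\lambda$.*

*(b) If $H\ge0$ and $\lambda=1+\langle y_+,Hy_+\rangle$, then $\|y\|\le1+\|q\|$ and $\|y_+\|^2=1-1/\lambda+\langle q,y_+\rangle$.*

*Proof.* If $y_w\le0$, then $q_w=y_w$. Otherwise $q_w=(1-H_w/\lambda)y_w$. This gives (a). For (b), take inner products with $y$ and with $y_+$. ∎

**Lemma 2.** *Let $D\ge2$ and $0<\delta\le1/2$. There exist a number $1\le Q\le(\delta^{-1}\log_2D)^{\mathcal O(1)}$, a Euclidean space $Z$ of dimension $2^{\mathcal O(D)}$, a linear map $Y:Z\to\mathbb R^{\{\pm1\}^D}$ of norm at most one, and a function $\Psi(z;s)$, affine in $s\in\mathbb R^D$, such that:*

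*(a) $(1+\|z\|)^j\|\nabla_z^j\Psi(z;s)\|\le Q(1+|s|)$ for $j=0,1,2$.*

*(b) If $|s|\le3$ and $\|z-\nabla_z\Psi(z;s)\|\le1/Q$, then $Yz$ has mass at least $1/4$ on $\{w:\operatorname{err}(w,s)\le\delta\}$.*

Lemma 2 is proved in Section C.1.

**Parameters.** Let $M=\lceil\max\{M_0,N,e^n,L\Delta/\sigma^2\}\rceil$, where $M_0$ is a sufficiently large universal constant. Call a quantity *moderate* if it is at most $(\log M)^{\mathcal O(1)}$. In particular, $n$ is moderate. Set
$$\nu=M^{-3},\quad B=M^5,\quad\eta=M^{-10},\quad d_t=M^{40+3t},\quad\delta=\frac1{60n},\quad u=N^{2\alpha_n}.$$
For $1\le t\le n+1$, put $\bar k_t=N^{(2^n-2^{t-1})/(2^n-1)}$. This sequence decreases from $N$ to $1$ and satisfies $N\sqrt{\bar k_{t+1}}/\bar k_t=u$. Set $m_0=1$ and $k_1=N$. For $1\le t\le n$, set
$$m_t=\min\{k_t,\lceil\bar k_{t+1}\rceil\},\qquad g_t=\lfloor k_t/m_t\rfloor,\qquad k_{t+1}=\big\lceil(1-\tfrac1{2n})m_t\big\rceil.$$
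By induction, $k_t\ge(1-\frac1{2n})^{t-1}\bar k_t\ge\bar k_t/2$. Also $m_t\le2\bar k_{t+1}$. Hence
$$\frac{N}{g_t\sqrt{m_t}}\le\frac{2N\sqrt{m_t}}{k_t}\le6u.\tag{1}$$

**The transcript tree.** We define a deterministic tree with root $\emptyset$ and leaves at depth $n+1$. Each internal node has at most $2N$ *rows*. A *report* $c$ assigns an integer in $[-M^{16},M^{16}]$ to each row.

- At the root, the rows are the clients. For $w\in\{\pm1\}^{d_0}$, put $w_i=w$ for every client $i$. The children are the triples $(\emptyset,w,c)$ with $\frac\eta N\sum_ic_i\ge\frac12$. At each child, all $N$ clients are *active*.
- A node $h$ at depth $1\le t\le n$ has $k_t$ active clients. Fix $m_t$ disjoint groups of $g_t$ active clients. The rows are these groups and their members. For $w=(w_G)_G\in\{\pm1\}^{m_td_t}$, put $w_i=w_G$ when $i\in G$. The children are the triples $(h,w,c)$ for which at least $k_{t+1}$ groups satisfy $\eta c_G\ge\frac12$. From each of the first $k_{t+1}$ such groups, one member with the largest $c_i$ is active at the child.

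Ties are broken by a fixed order. Active sets are nonempty and nested along each path.

**Hidden vectors.** Independently at each internal node $h$ of depth $t$, draw a vector $b_r(h)\in\mathbb R^{d_t}$ for every row $r$. At the root, the joint density is proportional to
$$\exp\Big(-\frac12\|\bar b\|_2^2-\frac1{2B^2}\sum_i\|b_i\|_2^2\Big),\qquad\bar b=\frac1N\sum_ib_i.$$
The entries of $\bar b$ are then independent centered Gaussians of variance $1/(1+N/B^2)$. Those of each $b_i$ have variance at most $B^2$. At other nodes, draw independent $b_G\sim\mathcal N(0,I)$, and then independent $b_i\sim\mathcal N(b_G,\nu^2I)$ for $i\in G$.

Call $b$ *typical* if:

- at the root, $|\bar b|\le2$, $|\bar b|_1\ge0.7$, and $|b_i|\le2B$ for all $i$;
- at every other internal node, $|b_G|\le2$, $|b_G|_1\ge0.7$, and $|b_i-b_G|\le2\nu$ for all $G$ and $i\in G$.

By Gaussian concentration, each condition at depth $t$ fails with probability $e^{-\Omega(d_t)}$. A node at depth $t$ has at most $e^{Nd_t}$ children, so there are at most $e^{2d_t/M^2}$ nodes at depth $t$. By a union bound, $b$ is typical with probability at least $1-1/M$.

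**Samples.** For any array $\zeta$ of the same shape as $b$, define $\tau_r^\zeta(h,w)=(w_r,\zeta_r(h))/\eta$. Its deviation from a transcript is given by $\operatorname{dev}^\zeta(\emptyset)=0$ and
$$\operatorname{dev}^\zeta(h,w,c)=\max\Big\{\operatorname{dev}^\zeta(h),\ \max_r|\tau_r^\zeta(h,w)-c_r|\Big\}.$$
A leaf $h$ is *valid* if $\operatorname{dev}^b(h)<n+2$.

To draw a sample of client $i$, form $\zeta$ by adding independent centered Gaussian noise to every entry of $b$. The standard deviation is $\nu$ in row $i$ and $B$ in all other rows. The sample is *live* at $h$ if $\operatorname{dev}^\zeta(h)<n+3$. The observed sample $\xi$ consists of $i$ and the arrays $\zeta(h)$ **at its live internal nodes only**. This defines $\mathcal D_i$ given $b$.

**The loss.** Let $\operatorname{cl}$ denote clipping to $[0,1]$. Let $\phi(x)=\cos(\pi x/2)$ on $[-1,1]$ and $\phi=0$ elsewhere, so that $\sum_{c\in\mathbb Z}\phi(x-c)^2=1$. For $h$ at depth $t$ and its children $(h,w,c)$, define
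$$H_h=(t+2)\operatorname{cl}\big(t+1-\operatorname{dev}^\zeta(h)\big),\qquad I_h=\operatorname{cl}\big(n+3-\operatorname{dev}^\zeta(h)\big),$$
$$U_{h,w,c}=I_h\prod_r\phi\big(\tau_r^\zeta(h,w)-c_r\big).$$
For internal $h\ne\emptyset$, define $s_h\in\mathbb R^{m_td_t}$ as follows. If $i$ belongs to a group $G$, then block $G$ of $s_h$ is $I_hN/g_t$ times the projection of $\zeta_i(h)$ onto $\{|\cdot|\le4\}$. All other blocks are zero. By (1), $|s_h|\le24u$.

These coefficients vanish at nodes where the sample is not live. Liveness can be determined recursively from the retained arrays. Thus all coefficients are known functions of $\xi$.

At each internal node, apply Lemma 2 with $D=m_td_t$ to obtain $Z_h,Y_h,\Psi_h$, with one common moderate $Q$. Define
$$\Pi_h(a,z;s)=a^2\Psi_h(z/a;s)\ \text{ for }a>0,\qquad\Pi_h(a,z;s)=0\ \text{ for }a\le0.$$
The model is $\theta=(x,a,z)$. Here $x\in\mathbb R^{d_0}$ carries the norm $|\cdot|$, the vector $a$ has one coordinate per node, and $z=(z_h)\in\bigoplus_hZ_h$. Put
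$$\hat a=\rho_1(a),\quad\hat z=\rho_{12Q}(z),\quad s_\emptyset=\rho_2(x),\quad\omega_1=\frac1{10^4nQ},\quad\omega_2=\frac{\omega_1}{10^3Q}.$$
The unscaled loss is
$$\begin{aligned}\Phi(\theta;\xi)={}&\tfrac12|x|^2-(\zeta_i(\emptyset),x)+\tfrac12\|a\|^2-\tfrac12\log\Big(1+\sum_hH_h\hat a_{h,+}^2\Big)\\&+\omega_1\Big[\tfrac12\|z\|^2-\sum_{h\text{ internal}}\Pi_h(\hat a_h,\hat z_h;s_h)\Big]\\&-\omega_2\Big[\hat a_\emptyset+\sum_{(h,w,c)}U_{h,w,c}\,\hat a_{(h,w,c)}\,(Y_h\hat z_h)_w\Big].\end{aligned}\tag{2}$$

Let $f^0$ be the corresponding population objective. Let $\Phi_i^*$ be (2) for client $i$ with $\zeta=b$, and put $\Phi^*=\frac1N\sum_i\Phi_i^*$.

**Lemma 3.** *There is a moderate $P\ge1$ such that every $\Phi(\cdot;\xi)$ is $Pu$-smooth. If $b$ is typical, then $f^0(0)-\inf f^0\le P$, and for all $i,\theta$,*
$$\mathbb E_{\xi\sim\mathcal D_i}\|\nabla\Phi(\theta;\xi)-\nabla\Phi_i^*(\theta)\|^2\le M^{-2}.$$

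**Lemma 4.** *If $b$ is typical and $\|\nabla\Phi^*(\theta)\|\le\omega_2^2$, then $\hat a$ has mass at least $1/4$ on valid leaves.*

**Lemma 5.** *Draw $b$ as above, and then draw $n$ samples per client. Any estimator outputs a valid leaf with probability at most $3/M$.*

These lemmas are proved in Sections C.2–C.4.

*Proof of Theorem 3.* Suppose that an estimator has $\mathbb E\|\nabla f^0(\hat\theta)\|\le\omega_2^2/4$ for every typical $b$. Lemma 3 gives $\|\nabla f^0-\nabla\Phi^*\|\le1/M\le\omega_2^2/2$ everywhere. By Markov's inequality, Lemma 4 then applies to $\hat\theta$ with conditional probability at least $1/2$.

Select each leaf $h$ with probability $\hat a_h^2/9$, and assign the remaining probability arbitrarily. The selected leaf is valid with probability at least $(1-1/M)/72$. This contradicts Lemma 5.

Now identify the model space isometrically with $\mathbb R^d$, and set
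$$F(\theta;\xi)=\frac\Delta P\,\Phi\Big(\sqrt{\frac{L}{u\Delta}}\;\theta;\ \xi\Big).$$
This loss does not depend on $b$. For typical $b$, Lemma 3 gives smoothness $L$, gap at most $\Delta$, and variance at most $L\Delta/M^2\le\sigma^2$. Gradients are scaled by $\sqrt{L\Delta/u}/P$. Therefore
$$\mathcal R_n(N)\ge\frac{\omega_2^2}{4P}\sqrt{L\Delta}\,N^{-\alpha_n}.$$
Finally, $4P/\omega_2^2$ is moderate, $\log M=\mathcal O(n+\log(N+L\Delta/\sigma^2))$, and $d\le\exp(\mathcal O(Nd_n))$. ∎

### C.1 PROOF OF LEMMA 2

**Construction.** Split $\{1,\dots,D\}$ recursively into nearly equal halves. Identify each vertex $v$ of the resulting binary tree with its set of indices, and put $p_v=\#v/D$. The tree has $J\le2+\log_2D$ levels, so $\sum_vp_v\le J$. A parent weighs at most three times its child. Let $\kappa=c_0\delta^2/J$, where $c_0$ is a small universal constant.

An element of $Z$ is $z=(x,(y_v)_v)$, with $x\in\mathbb R^D$ and $y_v\in\mathbb R^{\{\pm1\}^v}$. Its squared norm is $|x|^2+\sum_vp_v\|y_v\|^2$. Let $Yz=y_{\rm root}$. Define
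$$H_{v,w}=3+\frac1{\#v}\sum_{j\in v}w_j\tanh(\kappa x_j)\in[2,4],\qquad\lambda_v=1+\sum_wH_{v,w}\,y_{v,w,+}^2.$$
Let $\mathbf e_v$ be the unit vector with equal positive entries, and let $v',v''$ denote the children of $v$. Set
$$\psi(z;s)=\frac{(s,x)}\kappa+\sum_vp_v\Big[\tfrac12\log\lambda_v+\kappa\big\langle\rho_1(y_v),\ \mathbf e_v+\rho_1(y_{v'})\otimes\rho_1(y_{v''})\big\rangle\Big],$$
omitting the tensor product at leaves.

**Regularity.** Consider the bracket at $v$ in the local squared norm
$$\frac1{\#v}\sum_{j\in v}x_j^2+\|y_v\|^2+\|y_{v'}\|^2+\|y_{v''}\|^2.$$
The first two derivatives of $\lambda_v$ are $\mathcal O(1+\|y_{v,+}\|^2)=\mathcal O(\lambda_v)$. Hence those of the bracket are $\mathcal O(1)$. The $p_v$-weighted sum of the local squared norms is $\mathcal O(J)\|z\|^2$. So $\psi$ is $\mathcal O(J)$-smooth and $(\mathcal O(J)+|s|/\kappa)$-Lipschitz, and $\psi(0;s)=0$.

Let $\Psi(z;s)=\psi(\rho_R(z);s)$, where $R$ is a large constant times $1/\kappa$. The derivative bounds for $\rho_R$ give (a), with $Q$ a sufficiently large fixed power of $1/\kappa$. We take $Q\ge\kappa^{-3}$.

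Under the hypothesis of (b), the Lipschitz bound gives $\|z\|<2R$. Thus $e:=z-\nabla\psi(z;s)$ has norm at most $\kappa^3$. The sum over $v$ contributes at most $\kappa J\le1$ to each coordinate of the $x$-gradient. Hence
$$|\kappa x-s|\le2\kappa.\tag{3}$$

**Equations at a vertex.** Call $v$ *calm* if its component of $e$ satisfies $\|e_v\|\le\kappa^2$. Vertices that are not calm have total weight at most $\kappa^2$. At a calm vertex,
$$y_v=H_vy_{v,+}/\lambda_v+q_v,\qquad\|q_v\|=\mathcal O(\kappa).$$
Lemma 1 gives
$$\|y_v\|<2,\quad\lambda_v\le17,\quad\|y_{v,-}\|=\mathcal O(\kappa),\quad\|(H_v-\lambda_v)y_{v,+}\|=\mathcal O(\kappa).\tag{4}$$

Call $v$ *settled* if it and its children, parent, and sibling are calm, whenever these exist. The parent's term contributes to $q_v$ a positive multiple, at most $3\kappa$, of the contraction of the parent's vector with the sibling's vector. By (4), this contribution is entrywise nonnegative up to an error of norm $\mathcal O(\kappa^2)$. At a settled vertex, therefore,
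$$q_v=\kappa\big(\mathbf e_v+y_{v',+}\otimes y_{v'',+}+\text{a nonnegative vector}\big)+\mathcal O(\kappa^2).$$
By Lemma 1(a),
$$\mathbf e_v+y_{v',+}\otimes y_{v'',+}\ \text{ has mass }\mathcal O(\kappa^2)\text{ on }\{w:H_{v,w}\ge\lambda_v\}.\tag{5}$$
This set cannot contain all strings, so $\lambda_v>2$. Lemma 1(b) gives $\|y_{v,+}\|^2\ge1/3$. By (4) and Chebyshev's inequality, there is a universal $C_1$ such that
$$y_v\ \text{ has mass at least }1/4\text{ on }\{w:H_{v,w}\ge\lambda_v-C_1\kappa\}.\tag{6}$$

**Propagation.** At a settled leaf $v=\{j\}$, (5) implies $\lambda_v>3+|\tanh(\kappa x_j)|$.

Suppose that $v,v',v''$ are settled. Concatenated strings satisfy $p_vH_{v,w'w''}=p_{v'}H_{v',w'}+p_{v''}H_{v'',w''}$. By (6), the tensor product in (5) has mass at least $1/16$ on concatenations of strings from the two sets in (6). Thus (5) forces
$$p_v\lambda_v\ge p_{v'}\lambda_{v'}+p_{v''}\lambda_{v''}-C_1\kappa p_v.$$

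These inequalities hold whenever all vertices within distance two of $v$ are calm. The exceptional vertices have total weight $\mathcal O(\kappa^2)$, so the root is not exceptional. Replace each $\lambda_v$ by $\min\{\lambda_v,17\}$, which changes nothing at calm vertices. At an exceptional vertex, the corresponding weighted inequality then fails by at most $17p_v$. Summing over the tree gives
$$\lambda_{\rm root}\ge3+|\tanh(\kappa x)|_1-\mathcal O(\kappa J).$$

By (3) and (6), $Yz$ has mass at least $1/4$ on strings with $\operatorname{err}(w,\tanh s)=\mathcal O(\kappa J)$. For such a string, use $|s_j|\le(1+|s_j|)|\tanh s_j|$ and Cauchy–Schwarz on the indices with $w_js_j<0$. This gives $\operatorname{err}(w,s)=\mathcal O(\sqrt{\kappa J})\le\delta$. ∎

### C.2 PROOF OF LEMMA 3

**Smoothness.** For $a>0$, write $y=z/a$. Then
$$\nabla_z\Pi=a\nabla\Psi(y),\qquad\partial_a\Pi=a\big(2\Psi(y)-\langle\nabla\Psi(y),y\rangle\big).$$
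With $K=Q(1+|s|)$, Lemma 2(a) gives
$$|\Pi|\le Ka_+^2,\qquad\|\nabla_z\Pi\|\le Ka_+,\qquad|\partial_a\Pi|\le3Ka_+.\tag{7}$$
The second derivatives on $a>0$ are
$$\nabla^2\Psi,\qquad\nabla\Psi-\nabla^2\Psi\,y,\qquad2\Psi-2\langle\nabla\Psi,y\rangle+\langle y,\nabla^2\Psi\,y\rangle.$$
All are $\mathcal O(K)$. The gradient is continuous across $a=0$ by (7), so $\Pi$ is $\mathcal O(K)$-smooth. The part of $\Pi$ that is linear in $s$ obeys the same bounds with $K=Q|s|$.

Different $\Pi_h$ act on disjoint blocks of $(\hat a,\hat z)$, and $|s_h|\le24u$. The bilinear form in (2) has norm at most one, because $\sum_cU_{h,w,c}^2\le1$. The logarithmic term has first and second derivatives $\mathcal O(n)$ in $\hat a$. Composing with the bounded maps $\rho_R$, including $s_\emptyset=\rho_2(x)$, costs a moderate factor. This proves the smoothness claim.

The gradients are locally dominated by a constant plus $|\zeta_i(\emptyset)|$. Hence differentiation commutes with expectation.

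**Gap.** We have $\Phi(0;\xi)=0$. Apart from the nonnegative quadratics and the linear term in $x$, every term of (2) is bounded by a moderate quantity. In $f^0$, the first two terms average to $\frac12|x|^2-(\bar b,x)\ge-2$.

**Noise.** A star denotes a coefficient of $\Phi_i^*$. For fixed $h,w,r$, the error $\tau_r^\zeta-\tau_r^b$ is centered Gaussian with variance at most $B^2/(\eta^2d_0)=M^{-10}$. Bounding a maximum of squares by their sum gives
$$\mathbb E\big(\operatorname{dev}^\zeta(h)-\operatorname{dev}^b(h)\big)^2\le2N(n+1)M^{-10}.$$
The map $x\mapsto(\phi(x-c))_{c\in\mathbb Z}$ is $(\pi/2)$-Lipschitz into the unit sphere of $\ell_2$. Therefore
$$\|U_{h,w,\cdot}-U^*_{h,w,\cdot}\|\le|I_h-I_h^*|+\frac\pi2\sum_r|\tau_r^\zeta-\tau_r^b|.$$
Using (1) and $u^2\le N$, we also get $\mathbb E|s_h-s_h^*|^2=\mathcal O(N)\big(\nu^2+\mathbb E(I_h-I_h^*)^2\big)$. Thus each of
$$\zeta_i(\emptyset)-b_i(\emptyset),\qquad H_h-H_h^*,\qquad s_h-s_h^*,\qquad U_{h,w,\cdot}-U^*_{h,w,\cdot}$$
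has mean squared norm at most $M^{-4}$.

Differentiate (2) and use (7). Up to a moderate factor, $\|\nabla\Phi-\nabla\Phi_i^*\|^2$ is at most
$$\begin{aligned}&|\zeta_i(\emptyset)-b_i(\emptyset)|^2+\sum_h\hat a_h^2\big((H_h-H_h^*)^2+|s_h-s_h^*|^2\big)\\&\qquad+\sum_{h,w}\big(\|\hat a_{(h,w,\cdot)}\|^2+(Y_h\hat z_h)_w^2\big)\|U_{h,w,\cdot}-U^*_{h,w,\cdot}\|^2,\end{aligned}$$
where the $s_h$ term is absent at the root and at leaves. For fixed $\theta$, the weights are deterministic and have a moderate sum. Taking expectations proves the claim. ∎

### C.3 PROOF OF LEMMA 4

With $\zeta=b$, the coefficients $H,I,U$ are common to all clients. The loss is affine in the remaining coefficients. Hence $\Phi^*$ has the form (2), with linear coefficient $\bar b$ and
$$s_h=I_h\Big(\frac1{g_t}\sum_{i\in G}b_i(h)\Big)_G\qquad(h\ne\emptyset).$$
We use these coefficients throughout the proof. All signals, including $s_\emptyset$, have norm at most $6$, so (7) holds with $K=7Q$. Write $e=\nabla\Phi^*(\theta)$.

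**The truncations are inactive.** By concavity of $\chi$, the gradient of $\frac12\log(1+\sum_hH_h\hat a_{h,+}^2)$ has inner product at most one with $a$. The $\omega_1$ and $\omega_2$ terms, together with $e$, contribute at most $0.01$ in norm to the $a$-equation. Hence $\|a\|^2\le1+0.01\|a\|$, and $\|a\|\le1.01$.

The $z$-equation gives $\|z\|\le21Q+(3\omega_2+\omega_2^2)/\omega_1\le22Q$. The $x$-equation gives $|x-\bar b|\le9Q\omega_1+\omega_2^2\le\delta$. Thus $\hat a=a$, $\hat z=z$, and $s_\emptyset=x$, with all three truncations equal to the identity near $\theta$.

**Most mass has nearly the same reward.** Put $\lambda=1+\langle a_+,Ha_+\rangle\le17n$. The $a$-equation reads
$$a=Ha_+/\lambda+\omega_1Ea_++\omega_2q+e_a.$$
Here $E$ is diagonal with $|E_h|\le21Q$, and
$$q_\emptyset=1,\qquad q_{(h,w,c)}=U_{h,w,c}(Y_hz_h)_w.$$
Let $\widetilde H=H+\omega_1\lambda E$. Then $|\widetilde H_h-H_h|\le1/8$ and $\|\omega_2q+e_a\|\le24Q\omega_2$.

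The root coordinate of $\omega_2q+e_a$ is positive. Lemma 1(a), applied to $\widetilde H$, gives $\lambda>\widetilde H_\emptyset\ge15/8$. Lemma 1(b), applied to $H$, then gives $\|a_+\|^2\ge0.45$. By Lemma 1(a) again, the mass on $\{h:|\widetilde H_h-\lambda|>1/8\}$ is at most $0.01$.

For internal $h$ with $a_h>0$, let $r_h=z_h/a_h-\nabla\Psi_h(z_h/a_h;s_h)$. The $z$-equation gives
$$\sum_ha_{h,+}^2\|r_h\|^2\le(3\omega_2/\omega_1)^2.$$
So the mass on nodes with $\|r_h\|>1/Q$ is at most $0.01$.

Let $\mathcal G$ consist of the nodes with $a_h>0$ and $|H_h-\lambda|\le1/4$ that are leaves or satisfy $\|r_h\|\le1/Q$. We have shown that $a$ has mass at least $0.4$ on $\mathcal G$. Every $h\in\mathcal G$ at depth $t$ has $H_h>0$. Therefore $\operatorname{dev}^b(h)<t+1$ and $I_h=1$. In particular, the leaves in $\mathcal G$ are valid.

**Internal nodes carry little mass.** Let $h\in\mathcal G$ be internal, at depth $t$. Put $\mu=\bar b$ at the root and $\mu=(b_G)_G$ otherwise. Then $|s_h-\mu|\le\delta$ and $|s_h|\le3$. By Lemma 2(b), $Y_hz_h$ has mass at least $a_h^2/4$ on strings with $\operatorname{err}(w,\mu)\le3\delta$.

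Fix such a string. At the root, it satisfies $(w,\bar b)\ge0.6$. At other nodes, at most a fraction $30\delta=1/(2n)$ of the groups have $\operatorname{err}(w_G,b_G)>0.1$. Hence at least $k_{t+1}$ groups satisfy $(w_G,b_G)\ge0.6$.

Also $|\tau_r^b(h,w)|\le2M^{15}$ for every row. It follows that every integer vector $c$ with $\max_r|\tau_r^b(h,w)-c_r|<1$ defines a child of $h$. The values $U_{h,w,c}^2$ sum to one over these children. Each has deviation at most $t+1$, so
$$H_{(h,w,c)}=t+3\ge H_h+1\ge\lambda+3/4.$$
By Lemma 1(a), $\omega_2q+e_a\le0$ at all these children. Thus, wherever $q$ is positive among them, $\omega_2q\le|e_a|$ entrywise. Squaring and summing gives
$$\frac{\omega_2^2}{4}\sum_{h\in\mathcal G\text{ internal}}a_h^2\le\|e_a\|^2\le\omega_2^4.$$
The leaves in $\mathcal G$ therefore carry mass at least $0.4-4\omega_2^2\ge1/4$. ∎

### C.4 PROOF OF LEMMA 5

**The posterior.** Let $\mathcal A(h)$ be the set of training samples live at $h$, and let $\mathcal A_i(h)$ be those belonging to client $i$. These sets are determined by the observed arrays at proper ancestors of $h$.

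The joint density of the hidden vectors and observed arrays is a product over internal nodes. The factor at $h$ is the prior density of $b(h)$ times the Gaussian likelihoods of the samples in $\mathcal A(h)$. Given all the data, $b(h)$ therefore has density proportional to $e^{-W_h}$, where
$$W_h=V_h+\sum_{\zeta\in\mathcal A(h)}\sum_r\frac{\|\zeta_r(h)-b_r\|_2^2}{2\nu_{\zeta,r}^2}.$$
Here $V_h$ is the negative log prior, and $\nu_{\zeta,r}\in\{\nu,B\}$ is the noise level of row $r$ in sample $\zeta$.

The function $W_h$ is quadratic. Its ordinary gradient at $b(h)$ is thus conditionally centered Gaussian, with covariance equal to its Hessian. Each diagonal block of that Hessian is at most $M^9I$.

Let $h_0,\dots,h_{n+1}$ be the path to the output leaf, with $h_{t+1}=(h_t,w^t,c^t)$. The path is fixed once we condition on the data and the estimator's randomness. Each $(w_r^t,\nabla_{b_r}W_{h_t})$ then has mean zero and variance at most $M^9/d_t\le M^{-31}$. By Chebyshev's inequality and a union bound, with probability at least $1-1/M$,
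$$|(w_r^t,\nabla_{b_r}W_{h_t})|\le M^{-3}\qquad\text{for all }t,r.\tag{8}$$

With probability at least $1-1/M$, we also have $|\zeta_r(h)-b_r(h)|\le2\nu_{\zeta,r}$ for all training samples, internal nodes, and rows. This follows from the same union bound as typicality. Assume these two events and that $b$ is typical. Together they hold with probability at least $1-3/M$.

**Score identities.** Terms of (8) with coefficient $B^{-2}$ contribute at most $2(Nn+1)/B$ in total. Suppress the node and the superscript $t$, and define
$$O_i=\sum_{\zeta\in\mathcal A_i(h_t)}(w_i,\zeta_i-b_i).$$
Equation (8) gives the following relations. The first holds at the root for every client. The other two hold at later nodes for every group $G$ and every $i\in G$:
$$\big|\nu^{-2}O_i-(w,\bar b)/N\big|\le M^{-2},\tag{9}$$
$$\Big|\nu^{-2}\sum_{j\in G}(w_G,b_j-b_G)-(w_G,b_G)\Big|\le M^{-2},\tag{10}$$
$$\nu^{-2}\big|O_i-(w_G,b_i-b_G)\big|\le M^{-2}.\tag{11}$$

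**Every task costs a sample.** Suppose that the output leaf is valid. Every report on its path is then within $n+2$ of the corresponding $\tau_r^b$. We claim that every client $i$ active at $h_{t+1}$ satisfies
$$O_i\ge\frac{\nu^2}{5N}\quad\text{at }h_t.\tag{12}$$

At the root, the condition defining a child gives $(w,\bar b)\ge\frac12-(n+2)\eta\ge0.4$. Then (9) gives (12).

At a later node, the group $G$ containing $i$ likewise has $(w_G,b_G)\ge0.4$. By (10), some $j\in G$ has $(w_G,b_j-b_G)\ge\nu^2/(3N)$. Client $i$ has the largest report in its group, so
$$(w_G,b_i-b_G)\ge\frac{\nu^2}{3N}-2(n+2)\eta\ge\frac{\nu^2}{4N}.$$
Now (11) gives (12).

By (12), the set $\mathcal A_i(h_t)$ is nonempty, and one of its at most $n$ samples satisfies
$$\tau_i^\zeta(h_t,w^t)-\tau_i^b(h_t,w^t)\ge\frac{\nu^2}{5Nn\eta}\ge\frac{M^2}5>2(n+3).$$
This sample is live at $h_t$ but not at $h_{t+1}$ or any later node of the path.

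Some client is active at the leaf, and hence at each of $h_1,\dots,h_{n+1}$. That client loses a different sample at each of the $n+1$ steps. It has only $n$ samples, which is a contradiction. The output leaf is therefore valid with probability at most $3/M$. ∎
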